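\documentclass[10pt]{article}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{LEM}{Lemma}
\newtheorem{THE}{Theorem}
\newtheorem{PRO}{Proposition}
\newtheorem{COR}{Corollary}
\newtheorem{DEF}{Definition}

\newcommand{\CCC}{\mathcal{C}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\QQQ}{\mathcal{Q}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\Sel}{\textup{Sel}}
\newcommand{\type}{\textup{type}}
\newcommand{\KROM}{\textup{2CNF}}
\newcommand{\HORN}{\textup{HORN}}
\newcommand{\AHORN}{\textup{HORN}^-}
\newcommand{\ZVAL}{\textup{0-VAL}}
\newcommand{\OVAL}{\textup{1-VAL}}

\begin{document}

\title{Selectors of Unbounded Size for Heterogeneous Classes\\
of SAT and Conservative CSP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A strong backdoor set into a union of base classes has two tasks: it
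  simplifies constraints, and it decides which of the classes applies. We ask
  what the second task costs, and call a set of variables that performs only
  this task a \emph{selector}. Fix a finite domain and finitely many base
  classes, each defined by a conservative Taylor operation. We show that
  instances of size $N$ that consist of clauses of any length and tables of
  bounded arity, and that have a selector \emph{of any size}, can be solved in
  time $N^{O(\log N)}$. Detecting strong backdoor sets into this enlarged class
  is fixed-parameter tractable, even for the union of Horn and anti-Horn
  formulas, where ordinary detection is W[2]-hard. We classify SAT on formulas
  with a selector for all unions of the five Schaefer classes. Under the
  Exponential Time Hypothesis, exactly two of them are neither polynomial nor
  NP-complete. We also show that conservativity cannot be dropped.
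\end{abstract}

\section{Introduction}

We study backdoor sets for propositional satisfiability (SAT) and constraint
satisfaction (CSP). A set of variables is a strong backdoor set if each of its
assignments moves the instance into a tractable base class~\cite{WGS03}. With
such a set of size $k$ over a domain of size $d$, the instance is solved by
$d^k$ calls to a polynomial-time subsolver. For Horn and 2CNF formulas,
finding the set is fixed-parameter tractable as well~\cite{NRS04}.

Gaspers, Misra, Ordyniak, Szeider, and \v{Z}ivn\'y~\cite{GMOSZ} introduced
\emph{heterogeneous} base classes. These are unions of base classes, so that
different assignments can be passed to different subsolvers of a portfolio.
Backdoor sets can become arbitrarily smaller, but they can also become hard to
find. For instance, detection is W[2]-hard for the union of Horn and anti-Horn
formulas, which is one of the \emph{bad pairs} of~\cite{GMOSZ}.

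\paragraph{Selectors}
The introductory example of~\cite{GMOSZ} consists of the clause
$(x\lor\neg a_1\lor\dots\lor\neg a_n)$ and the clauses
$(\neg x\lor b_i\lor c_i)$ for $1\le i\le n$. The first clause is Horn and the
others are anti-Horn. With respect to these two classes no clause needs to be
simplified, and the variable $x$ merely ensures that the two kinds of clauses
are never left open together. We call a set of variables a \emph{selector} if,
after each of its assignments, the constraints that are left open belong to
one class of the portfolio \emph{in their original form}. The notion is
specific to heterogeneous classes: a formula that has a selector for Horn alone
is Horn.

Selectors account for the hardness of bad pairs. The formulas in the
W[2]-hardness proof of~\cite{GMOSZ} all have a selector, and the difficulty is
to find a small one. This suggests the following question.
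\begin{quote}
  \emph{Does a selector have to be small? Must we pay a factor of $d$ for a
  variable that only helps to choose the subsolver?}
\end{quote}
We show that for a large family of portfolios the answer is no. The whole
selection can be paid for by one quasi-polynomial factor, even if it depends on
every variable. We write $\Sel(\HHH)$ for the class of instances that have a
selector for the heterogeneous class $\HHH$, and $N$ for the input size.

\paragraph{Selectors for SAT}
We classify SAT on $\Sel(\HHH)$ for every union $\HHH$ of the five Schaefer
classes (Theorem~\ref{the:sat}). For unions of Horn, anti-Horn, and 2CNF, the
problem is polynomial if the bad pair is absent. If it is present, the problem
is solvable in time $N^{O(\log N)}$ but, under the Exponential Time Hypothesis
(ETH), not in polynomial time. A union of two or more classes that includes the
0-valid or the 1-valid formulas gives an NP-complete problem.

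\paragraph{Selectors for CSP}
Our main result (Theorem~\ref{the:main}) gives the bound $N^{O(\log N)}$ for
every fixed finite domain and every fixed finite portfolio of conservative
Taylor operations. Unless $\textup{P}=\textup{NP}$, every tractable
conservative operation is of this kind. The constraints may be many-valued
clauses of any length and tables of bounded arity. The result covers the class
MINMAX of~\cite{GMOSZ}, with all orderings of the domain in one portfolio, and
one may add conservative majority, minority, and Mal'cev operations.

Detecting strong backdoor sets into $\Sel(\HHH)$ is fixed-parameter tractable
for all these portfolios (Theorem~\ref{the:detect}). Hence an instance is solved
in time $2^{O(k)}N^{O(\log N)}$, where $k$ counts only the variables needed for
simplification (Corollary~\ref{cor:csp}). This number is at most the size of a
smallest strong $\HHH$-backdoor set, and it can be zero while the latter is
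unbounded. Conservativity cannot be dropped: pairing any non-conservative
semilattice operation with any conservative Taylor operation makes the problem
NP-complete (Theorem~\ref{the:hard}).

\paragraph{Related Work}
Backdoor detection for unions of polymorphism classes was also studied by
Carbonnel, Cooper, and Hebrard~\cite{CCH14}. Backdoor size has since been
refined by backdoor DNFs~\cite{OSS21} and backdoor depth~\cite{DOS22}. We
compare these notions with selectors in Section~\ref{sec:compare}.

The closest algorithmic results concern monotone duality. This problem amounts
to SAT for formulas with only positive and negative clauses in which each
positive clause clashes with each negative one; see~\cite{GK04} for the view
through clashes. Fredman and Khachiyan~\cite{FK96} solved it in time
$N^{o(\log N)}$. Kobayashi, Kurita, and Wasa~\cite{KKW26} recently excluded time
$N^{o(\sqrt{\log N/\log\log N})}$ under ETH, and a matching upper bound appears
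in~\cite{Dual26}. Quasi-polynomial algorithms are also known for the
dualization of bidual Horn functions~\cite{EIM99} and, by a result of
Elbassioni~\cite{Elb20}, for dualization over distributive lattices, which adds
clauses $(\neg x\lor y)$ to the formulas above. The formulas for monotone
duality and for distributive lattices have selectors for the union of Horn and
anti-Horn. Our theorem thus extends quasi-polynomial solvability from one pair
of Boolean operations to all conservative Taylor portfolios. It does not
improve the exponent in these special cases.

From the duality algorithms~\cite{FK96,BM09,Elb20} we take the idea of either
branching on a frequent variable or guessing a clause that a solution nearly
falsifies. We also use semilattice edges, as in Bulatov's work on conservative
CSP~\cite{Bul11}, and a form of the cube term blockers of Markovi\'c, Mar\'oti,
and McKenzie~\cite{MMM12}. The new difficulty comes from constraints that suit
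several subsolvers. They need not clash with anything, and they can tie the
variables together so that no single variable can be changed. We deal with them
in Lemmas~\ref{lem:helly}--\ref{lem:complete}.

\section{Preliminaries}

\paragraph{SAT}
A CNF formula is a set of clauses, and no clause contains a variable twice. Two
clauses \emph{clash} if one contains $x$ and the other $\neg x$ for some
variable $x$. The five \emph{Schaefer classes} are defined by a condition on
each clause: at most one positive literal ($\HORN$), at most one negative
literal ($\AHORN$), at most two literals ($\KROM$), empty or containing a
negative literal ($\ZVAL$), and empty or containing a positive literal
($\OVAL$).

\paragraph{CSP}
We fix a finite domain $D$ of size $d\ge2$ and an integer $r\ge1$. A
\emph{literal} is a condition $x\in S$, where the \emph{sign} $S$ is a nonempty
proper subset of $D$. A \emph{clause} $C$ is a disjunction of literals on
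distinct variables. We write $S_C(z)$ for the sign of $z$ in $C$, and put
$S_C(z)=\emptyset$ if $z$ does not occur in $C$. For $D=\{0,1\}$ these are the
usual clauses.

An \emph{instance} $F$ consists of a set $V$ of variables and a set of
constraints. Each constraint is either a clause of any length or a
\emph{table}, that is, an explicitly listed relation on at most $r$ distinct
variables. A \emph{solution} is an assignment $V\to D$ that satisfies all
constraints. For a partial assignment $\tau$, the instance $F[\tau]$ is obtained
by deleting the clauses with a true literal, deleting the false literals from
the other clauses, and substituting $\tau$ into the tables.

\paragraph{Backdoors and Selectors}
A set $B\subseteq V$ is a \emph{strong $\CCC$-backdoor set} of $F$ if
$F[\tau]\in\CCC$ for all $\tau:B\to D$. A partial assignment \emph{leaves open}
a constraint if some extension of it to $V$ violates the constraint.

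\begin{DEF}
  A set $B\subseteq V$ is an \emph{$\HHH$-selector} of $F$ if for every
  $\tau:B\to D$ the constraints of $F$ left open by $\tau$, taken without
  modification, form an instance in $\HHH$. We denote by $\Sel(\HHH)$ the class
  of instances that have an $\HHH$-selector.
\end{DEF}

All our classes $\HHH$ are closed under deleting constraints. Hence
$\HHH\subseteq\Sel(\HHH)$, and supersets of selectors are selectors. Taking
$B=V$ gives the description that we use throughout:
\begin{quote}
  $F\in\Sel(\HHH)$ if and only if, for every assignment $V\to D$, the
  constraints violated by it form an instance in $\HHH$.
\end{quote}

\paragraph{Complexity}
A problem with parameter $k$ is \emph{fixed-parameter tractable} if it can be
solved in time $f(k)N^{O(1)}$ for a computable function $f$. ETH states that
for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$.
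Under ETH no problem solvable in time $N^{O(\log N)}$ is NP-hard. The constants
in our $O$-notation depend on $D$, $r$, and the portfolio.

\section{Selectors for SAT}

We first treat the unions without a bad pair. A 2CNF formula can have
exponentially many minimal models, but in the presence of a selector each long
Horn clause excludes at most one of them.

\begin{LEM}\label{lem:krom}
  SAT is solvable in polynomial time on $\Sel(\HORN\cup\KROM)$ and on
  $\Sel(\AHORN\cup\KROM)$.
\end{LEM}
\begin{proof}
  By symmetry let $F\in\Sel(\HORN\cup\KROM)$. Let $K$ consist of the clauses of
  length at most two, and let $G=F\setminus K$. Each clause of $G$ is falsified
  by some assignment and is therefore Horn. For the same reason it clashes with
  each positive clause $(x\lor y)$ of $K$. We identify assignments with their
  sets of true variables.

  Suppose that a minimal model $M$ of $K$ falsifies $C\in G$. Then $M$ contains
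  the set $A$ of variables that occur negatively in $C$. Hence the Horn clauses
  of $K$ have a least model $M_C$ containing $A$, and $M_C\subseteq M$. Since
  $A$ meets each positive clause $(x\lor y)$, the set $M_C$ is a model of $K$,
  and so $M=M_C$. Thus at most $|G|$ minimal models of $K$ are not models of $F$.

  The minimal models of $K$ can be listed with polynomial delay as follows.
  Close $K$ under resolution, and stop if the empty clause appears. By the
  completeness of resolution, a set of variables contains a model of $K$ if and
  only if it meets all positive clauses of the closure. So the minimal models
  are the minimal vertex covers of a graph with loops, and these can be listed
  with polynomial delay~\cite{TIAS77}.

  We list minimal models until we have $|G|+1$ of them or none is left. For
  each listed $M$, we set its variables to $1$ and solve the remaining formula,
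  which is Horn. If we listed $|G|+1$ sets, one of them is a model of $F$.
  Otherwise every model of $F$ contains a listed set.
\end{proof}

The upper bound in the second case of the next theorem is proved in
Section~\ref{sec:csp}.

\begin{THE}\label{the:sat}
  Let $\SSS$ be a nonempty set of Schaefer classes with union $\HHH$. Then SAT
  on $\Sel(\HHH)$ is
  \begin{enumerate}
  \item solvable in polynomial time if $|\SSS|=1$, or if $\SSS$ is
    $\{\HORN,\KROM\}$ or $\{\AHORN,\KROM\}$;
  \item solvable in time $N^{O(\log N)}$, but under ETH not in time
    $N^{o(\sqrt{\log N/\log\log N})}$, if $\SSS$ is $\{\HORN,\AHORN\}$ or
    $\{\HORN,\AHORN,\KROM\}$;
  \item NP-complete in all other cases.
  \end{enumerate}
\end{THE}
\begin{proof}
  (1) If $|\SSS|=1$ then $\Sel(\HHH)=\HHH$, because every clause is falsified
  by some assignment. The other two cases are Lemma~\ref{lem:krom}.

  (2) A Boolean clause is preserved by $\min$, $\max$, or majority if and only
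  if it is Horn, anti-Horn, or of length at most two, respectively. These
  operations are conservative and cyclic, so Theorem~\ref{the:main} gives the
  upper bound.

  For the lower bound we use \textsc{Dual}: given two families $\mathcal A$ and
  $\mathcal B$ of sets, each an antichain under inclusion, decide whether
  $\mathcal B$ is the family of minimal hitting sets of $\mathcal A$. Under ETH
  this cannot be done in time $N^{o(\sqrt{\log N/\log\log N})}$~\cite{KKW26}.
  The answer is yes if and only if each $A\in\mathcal A$ meets each
  $B\in\mathcal B$ and the formula
  \[
    \bigwedge_{A\in\mathcal A}\ \bigvee_{x\in A}x\quad\land\quad
    \bigwedge_{B\in\mathcal B}\ \bigvee_{x\in B}\neg x
  \]
  is unsatisfiable. The first condition is easy to test. If it holds, no
  assignment falsifies clauses from both parts, and so the formula is in
  $\Sel(\HORN\cup\AHORN)$.

  (3) By symmetry we may assume that $\SSS$ contains $\ZVAL$ and another class.
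  Given any formula, add $\neg x$ to each clause for a new variable $x$, and add
  the unit clause $(x)$. This preserves satisfiability. An assignment with
  $x=1$ falsifies only 0-valid clauses. An assignment with $x=0$ falsifies only
  $(x)$, which belongs to each of the other four classes.
\end{proof}

\section{Portfolios via Closure Properties}

An operation $\phi:D^p\to D$ \emph{preserves} a constraint, or a set of
assignments, if applying $\phi$ coordinatewise to any $p$ of its tuples gives
again one of its tuples. A \emph{portfolio} is a finite nonempty set $P$ of
operations on $D$. It defines the heterogeneous class $\CCC_P$ of instances
whose constraints are all preserved by one and the same $\phi\in P$. On a fixed
domain, each tractable polymorphism property of~\cite{GMOSZ} that some operation
satisfies yields a portfolio.

An operation $\phi$ is \emph{idempotent} if always $\phi(a,\dots,a)=a$, and
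\emph{conservative} if always $\phi(a_1,\dots,a_p)\in\{a_1,\dots,a_p\}$. It is
\emph{cyclic} if $p\ge2$ and always
$\phi(a_1,\dots,a_p)=\phi(a_2,\dots,a_p,a_1)$. An idempotent operation is
\emph{Taylor} if a cyclic operation can be composed from it and the
projections. This is equivalent to the usual definition~\cite{BK12}. Unless
$\textup{P}=\textup{NP}$, every tractable idempotent operation is
Taylor~\cite{BJK05}. We use the following theorem of Bulatov.

\begin{PRO}[\cite{Bul11}, see also~\cite{Bar11}]\label{pro:bulatov}
  If a finite set of relations on $D$ is preserved by a conservative Taylor
  operation, then the CSP over these relations and all unary relations is
  solvable in polynomial time.
\end{PRO}

We need some facts about long clauses.

\begin{LEM}\label{lem:sub}
  Let $\phi$ be idempotent of arity $p$. If $\phi$ preserves a clause, it
  preserves all its subclauses. Otherwise, some subclause with at most $p$
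  literals is not preserved.
\end{LEM}
\begin{proof}
  A counterexample for a subclause extends to one for the clause by giving each
  other variable a constant value outside its sign. Conversely, given $p$
  satisfying tuples whose image falsifies the clause, keep one true literal for
  each tuple.
\end{proof}

Now let $\phi$ be conservative and cyclic of arity $p$. A sign $S$ is
\emph{$\phi$-absorbing} if $\phi(a_1,\dots,a_p)\in S$ whenever some $a_i$ is in
$S$. Put
\[
  g(a,b)=\phi(b,a,\dots,a)\qquad\text{and}\qquad a*_\phi b=g(g(a,b),a).
\]
The operation $*_\phi$ is conservative and preserves everything that $\phi$
preserves. We say that $b$ \emph{beats} $a$, and write $b>_\phi a$, if $a\ne b$
and $a*_\phi b=b$. Thus $a*_\phi b$ equals $b$ if $b$ beats $a$, and equals $a$
otherwise. The relation $>_\phi$ need not be total or transitive.

\begin{LEM}\label{lem:abs}
  Let $\phi$ be conservative and cyclic of arity $p$.
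  \begin{enumerate}
  \item[(a)] No two elements beat each other.
  \item[(b)] If $S$ is $\phi$-absorbing, $b\in S$, and $a\notin S$, then
    $b>_\phi a$.
  \item[(c)] Of any two $\phi$-absorbing signs, one contains the other.
  \item[(d)] A clause preserved by $\phi$ has fewer than $p$ literals whose
    sign is not $\phi$-absorbing.
  \end{enumerate}
\end{LEM}
\begin{proof}
  For $a\neq b$ we have $b>_\phi a$ if and only if $g(a,b)=g(b,a)=b$. This gives
  (a) and (b), which together give (c). For (d), suppose that the signs
  $S_1,\dots,S_p$ of $p$ literals are not absorbing. For each $i$ choose a
  column in $D^p$ that has an entry in $S_i$ and whose image is outside $S_i$.
  By cyclicity we may put this entry in row $i$. Give each other variable a
  constant column outside its sign. All $p$ rows satisfy the clause, but their
  image does not.
\end{proof}

\begin{LEM}\label{lem:oracle}
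  Let $\phi$ be conservative and cyclic. Instances preserved by $\phi$, together
  with arbitrary unary constraints, can be solved in polynomial time.
\end{LEM}
\begin{proof}
  By Proposition~\ref{pro:bulatov} it suffices to bound the arity. Write a
  clause with at least $p$ literals as $H\lor\ell_1\lor\dots\lor\ell_t$, where
  the $\ell_i$ are the literals with absorbing signs. Then $H$ has fewer than
  $p$ literals and is preserved by $\phi$, by Lemmas~\ref{lem:sub}
  and~\ref{lem:abs}(d). Take $a$ inside and $b$ outside the sign of $\ell_1$. On
  $\{a,b\}$, the operation $\phi$ returns $a$ exactly if some argument is $a$.
  Introduce variables $y_0,\dots,y_t$ ranging over $\{a,b\}$, and replace the
  clause by the constraints
  \[
    y_0=b,\qquad (y_i=a)\rightarrow(y_{i-1}=a\lor\ell_i)\quad(1\le i\le t),
    \qquad (y_t=a)\lor H.
  \]
  An assignment satisfies the clause if and only if it extends to a solution of
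  these constraints. Each of them is preserved by $\phi$, because $y_i=a$ holds
  in an image exactly if it holds in some row, and $\ell_i$ holds in an image if
  it holds in some row.
\end{proof}

\section{Algorithms for CSP with Selectors}\label{sec:csp}

In this section we prove our main result, and then turn to backdoor detection.

\begin{THE}\label{the:main}
  Fix $D$, $r$, and a portfolio $P$ of conservative Taylor operations on $D$.
  Given an instance in $\Sel(\CCC_P)$ that consists of clauses and of tables of
  arity at most $r$, one can find a solution, or decide that there is none, in
  deterministic time $N^{O(\log N)}$.
\end{THE}

\subsection{The Search Tree}

We replace each operation of $P$ by a cyclic operation composed from it. The
new operations are conservative, and $\CCC_P$ can only grow. So we assume that
all operations in $P$ are conservative and cyclic.

We replace each table by clauses, one for each forbidden tuple. Every clause
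remembers the input constraint it came from. Its \emph{type}, $\type(C)$, is the
set of operations in $P$ that preserve this constraint. Types are computable in
polynomial time by Lemma~\ref{lem:sub}. If $C$ came from a table, all its
variables are called \emph{heads}. Otherwise a variable of $C$ is a head if, for
some $\phi\in\type(C)$, its sign is not $\phi$-absorbing. Let $h$ be the maximum
of $r$ and the sum of the arities in $P$. The definition of $\Sel(\CCC_P)$ and
Lemma~\ref{lem:abs}(d) give the following.
\begin{itemize}
\item[(N1)] If some clauses are falsified by one assignment, their types have a
  common operation. In particular, types are nonempty.
\item[(N2)] The conjunction of all clauses of type $T$ is equivalent to a set of
  input constraints that are preserved by every $\phi\in T$.
\item[(N3)] A clause $C$ has at most $h$ heads. The sign of each of its other
  variables is $\phi$-absorbing for all $\phi\in\type(C)$.
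\end{itemize}

A \emph{list assignment} $L$ gives each variable $z$ a nonempty set
$L(z)\subseteq D$. We write $L'\le L$ if $L'(z)\subseteq L(z)$ for all $z$. An
assignment $X$ is \emph{within} $L$ if $X(z)\in L(z)$ for all $z$. We obtain
$L[x{=}v]$ and $L[x{\ne}v]$ by replacing $L(x)$ with $\{v\}$ and
$L(x)\setminus\{v\}$, respectively.

A clause $C$ is \emph{alive} in $L$ if some assignment within $L$ falsifies it,
that is, if $L(z)\not\subseteq S_C(z)$ for all $z$. A type $T$ is alive if the
number $m_T$ of its alive clauses is positive. The \emph{weight} of an alive
clause is
\[
  w_L(C)=1+\sum_{z\text{ head of }C}|L(z)|,
\]
and all other clauses have weight $0$. Let $w_L(T)$ be the total weight of the
clauses of type $T$. Weights do not increase when lists shrink. We use the
constants
\[
  \omega=1+hd,\qquad q=2^{|P|},\qquad
  \varepsilon=\frac1{2q^2\omega^2},\qquad \delta=\frac\varepsilon\omega .
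\]
There are at most $q$ types, and $m_T\le w_L(T)\le\omega m_T$.

Let $L'\le L$. We call $L'$ \emph{light} if $w_{L'}(T)\le(1-\delta)w_L(T)$ for
some type $T$ alive in $L$. We say that $L'$ \emph{touches} $C$ if
$w_{L'}(C)<w_L(C)$. Thus a clause alive in $L$ is touched if it is not alive in
$L'$, or if the list of one of its heads shrinks. With $m_T$ counted in $L$, the
following hold for each alive type $T$.
\begin{itemize}
\item[(W1)] If $L'$ is not light, it touches fewer than $\varepsilon m_T$
  clauses of type $T$. Indeed, otherwise the weight of $T$ falls by at least
  $\varepsilon m_T\ge\delta w_L(T)$.
\item[(W2)] If at most $(h+1)\varepsilon m_T$ clauses of type $T$ are alive in
  $L'$, then $L'$ is light. Indeed, then
  $w_{L'}(T)\le\omega^2\varepsilon m_T\le w_L(T)/2$.
\end{itemize}

Theorem~\ref{the:main} reduces to the following problem.

\medskip\noindent\fbox{\begin{minipage}{0.96\columnwidth}
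  \textsc{List Branch}\\
  \textbf{Input:} Clauses as above, and a list assignment $L$ in which some list
  has at least two elements.\\
  \textbf{Output:} A family $\QQQ$ of list assignments $L'\le L$, $L'\ne L$,
  such that:
  \begin{itemize}
  \item[B1] all members of $\QQQ$ except at most one are light, and
  \item[B2] if there is a solution within $L$, there is one within some member
    of $\QQQ$.
  \end{itemize}
\end{minipage}}\medskip

\begin{LEM}\label{lem:tree}
  If \textsc{List Branch} is solvable in polynomial time, then
  Theorem~\ref{the:main} holds.
\end{LEM}
\begin{proof}
  We build a search tree whose root has the list $D$ for each variable. If all
  lists at a node are singletons, we test the corresponding assignment.
  Otherwise the children of the node are the members of $\QQQ$. By B2 we find a
  solution if there is one.

  A path from the root has at most $d|V|$ steps. The weight of a type is a
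  nonnegative integer that starts at $O(N)$ and never increases. Hence the path
  has $O(q\delta^{-1}\log N)=O(\log N)$ steps to a light child. By B1, the path
  is determined by its length, the positions of these steps, and the children
  chosen in them. The tree therefore has $N^{O(\log N)}$ nodes.
\end{proof}

\subsection{The Branching Rules}

We solve \textsc{List Branch} by four rules, of which we use the first that
applies. From now on $L$ is fixed, and ``alive'' refers to $L$ unless stated
otherwise.

\medskip\noindent\textbf{Rule 1.}
If $L[x{=}v]$ is light for some $x$ and $v\in L(x)$, return
$\{L[x{=}v],L[x{\ne}v]\}$.
\medskip

Here $|L(x)|\ge2$, as $L$ itself is not light. Once this rule no longer applies,
any incompatibility between types is witnessed by a pair of them.

\begin{LEM}\label{lem:helly}
  If Rule 1 does not apply, then every nonempty family of pairwise intersecting
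  alive types has a common operation.
\end{LEM}
\begin{proof}
  Call $z$ \emph{active} in an alive clause $C$ if $S_C(z)\cap L(z)\ne\emptyset$.
  In this case $L[z{=}v]$ touches $C$ for some $v\in L(z)$. By (W1), each
  variable is active in fewer than $d\varepsilon m_T$ alive clauses of an alive
  type $T$. Choose one alive clause of each type in the family, uniformly and
  independently. The probability that a head of one chosen clause is active in
  another is at most $q^2hd\varepsilon<1$. Fix a choice where this does not
  happen.

  By (N1) it suffices to show that the chosen clauses can be falsified together.
  If they cannot, their signs at some variable $z$ cover $L(z)$. Consider the
  chosen clauses in which $z$ is active. There are at least two, because they
  are alive. Hence $z$ is a head of none of them. By (N3), any two of their
  signs at $z$ are absorbing for a common operation, so they are nested by
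  Lemma~\ref{lem:abs}(c). The largest of these signs then contains $L(z)$, which
  is impossible for an alive clause.
\end{proof}

Assume that Rule 1 does not apply. Call an alive type \emph{neutral} if it
intersects every alive type. Let $P^*$ be the intersection of the neutral types,
with $P^*=P$ if there are none. By Lemma~\ref{lem:helly}, $P^*$ is nonempty. By
adding the neutral types to a family, we also obtain:
\begin{itemize}
\item[(H)] Every family of pairwise intersecting alive types has a common
  operation in $P^*$. In particular, every alive type meets $P^*$.
\end{itemize}
Let $R$ be the set of assignments within $L$ that satisfy all clauses of neutral
type. It contains all solutions within $L$. A clause falsified by a member of
$R$ is alive, and its type is not neutral. By (N2) and conservativity, $R$ is
preserved by every $\phi\in P^*$, and hence by $*_\phi$. For $v\in L(x)$ put
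\[
  L^{x,v}(z)=\{\,Y(z): Y\in R,\ Y(x)=v\,\}.
\]
These sets are computable in polynomial time by Lemma~\ref{lem:oracle}.

\medskip\noindent\textbf{Rule 2.}
If for some $x$ and $v\in L(x)$ no member of $R$ maps $x$ to $v$, return
$\{L[x{\ne}v]\}$, or the empty family if $L(x)=\{v\}$.

\medskip\noindent\textbf{Rule 3.}
If $L^{x,v}$ is light for some $x$ and $v\in L(x)$, return
$\{L^{x,v},L[x{\ne}v]\}$.
\medskip

When Rule 2 does not apply, each $L^{x,v}$ is a list assignment, and it equals
$L$ if $L(x)=\{v\}$. So $|L(x)|\ge2$ in Rule 3. Rules 1--3 clearly satisfy B1
and B2.

The last rule removes one carefully chosen value. We will show that if this
destroys all solutions, then some solution nearly falsifies a clause, and that
guessing this clause eliminates most clauses of some type. For distinct
$a,b\in D$ let
\[
  \sigma(a,b)=\{\,\phi\in P^*: a>_\phi b\,\}.
\]
Among all variables $x_0$ and all ordered pairs of distinct values
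$u_0,v_0\in L(x_0)$, make a choice for which $\Sigma=\sigma(u_0,v_0)$ is minimal
under inclusion.

For an alive clause $C$ and $K\subseteq V$, let $L_{C,K}(z)=L(z)$ for $z\in K$
and $L_{C,K}(z)=L(z)\setminus S_C(z)$ for $z\notin K$. An assignment within $L$
is within $L_{C,K}$ if and only if every literal of $C$ that it makes true has
its variable in $K$. For a variable $x$ and $u,v\in L(x)$ define
\begin{align*}
  K_1(C,x,v)&=\{\,z: z\text{ is a head of }C\text{, or }
    L^{x,v}(z)\cap S_C(z)=\emptyset\,\},\\
  K_2(C,x,u,v)&=\{\,z: L^{x,v}(z)\not\subseteq S_C(z)\cup L^{x,u}(z)\,\}.
\end{align*}

\noindent\textbf{Rule 4.}
Return $L[x_0{\ne}u_0]$ together with all \emph{light} list assignments of the
form $L_{C,K_1(C,x,v)}$ or $L_{C,K_2(C,x,u,v)}$, where $C$ is alive, $x\in V$,
and $u,v\in L(x)$.
\medskip

This rule takes polynomial time and satisfies B1. To prove B2, we first identify
guesses that are light.

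\begin{LEM}\label{lem:light}
  Suppose that Rules 1--3 do not apply. Let $C$ be an alive clause, let $T$ be
  an alive type disjoint from $\type(C)$, and let $u,v\in L(x)$.
  \begin{enumerate}
  \item[(a)] $L_{C,K_1(C,x,v)}$ is light.
  \item[(b)] If $u>_\phi v$ for some $\phi\in T\cap P^*$, then
    $L_{C,K_2(C,x,u,v)}$ is light.
  \end{enumerate}
\end{LEM}
\begin{proof}
  Let $K$ be the set in question, and let $C'$ be a clause of type $T$ that is
  alive in $L_{C,K}$. By (N1), $C$ and $C'$ cannot be falsified together, so
  there is a variable $z$ with
  \[
    L(z)\subseteq S_C(z)\cup S_{C'}(z).
  \]
  As $C'$ is alive in $L_{C,K}$, we have $z\in K$.

  (a) For each head $y$ of $C$ fix a value $b_y\in L(y)\setminus S_C(y)$. If $z$
  is a head of $C$, then $b_z\in S_{C'}(z)$, and $L[z{=}b_z]$ touches $C'$.
  Otherwise $L^{x,v}(z)\subseteq S_{C'}(z)$, and $L^{x,v}$ touches $C'$. So each
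  such $C'$ is touched by one of at most $h+1$ fixed list assignments, none of
  which is light. Now apply (W1) and (W2).

  (b) By (W1) and (W2) it suffices to show that $L^{x,u}$ touches $C'$. Take
  $b\in L^{x,v}(z)$ outside $S_C(z)\cup L^{x,u}(z)$. Then $b\in S_{C'}(z)$. If
  $z$ is a head of $C'$, we are done, because $L^{x,u}$ removes $b$ from its
  list. Otherwise $S_{C'}(z)$ is $\phi$-absorbing. Take $Y\in R$ with $Y(x)=v$
  and $Y(z)=b$. Suppose that some $W\in R$ has $W(x)=u$ and
  $W(z)\notin S_{C'}(z)$. By Lemma~\ref{lem:abs}(a,b), the member $W*_\phi Y$ of
  $R$ maps $x$ to $u$ and $z$ to $b$. This contradicts $b\notin L^{x,u}(z)$.
  Hence $L^{x,u}(z)\subseteq S_{C'}(z)$, and $C'$ is not alive in $L^{x,u}$.
\end{proof}

It remains to show that one of these guesses is right. We try to change one
value of a solution while staying in $R$. This may force other variables to
change, and their new values need not be unique. We choose a failing attempt
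that forces as few changes as possible. If the clauses responsible for the
failure suit one subsolver, we use $K_1$. Otherwise two of them have disjoint
types, and we use $K_2$.

\begin{LEM}\label{lem:complete}
  If Rules 1--3 do not apply, then the family returned by Rule 4 satisfies B2.
\end{LEM}
\begin{proof}
  In this proof, ``solution'' means solution within $L$. We may assume that a
  solution exists and that every solution maps $x_0$ to $u_0$. We must find a
  solution within one of the light list assignments of Rule 4.

  Write $a\rhd b$ if $a\ne b$ and $\sigma(a,b)=\Sigma$. For $X,W\in R$ define
  $X{\downarrow}W\in R$ as follows. Start with $U=W$, and replace $U$ by
  $U*_\phi X$ for each $\phi\in P^*\setminus\Sigma$ in turn. A variable $z$ with
  $X(z)\ne W(z)$ keeps the value $W(z)$ exactly if
  $\sigma(X(z),W(z))\subseteq\Sigma$. By the minimality of $\Sigma$,
  \begin{equation}\label{eq:down}
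    (X{\downarrow}W)(z)=
    \begin{cases}
      W(z)&\text{if }X(z)\rhd W(z),\\
      X(z)&\text{otherwise.}
    \end{cases}
  \end{equation}

  \medskip\noindent\emph{Claim 1. Let $X$ be a solution, and let $Y\in R$ be
  such that $X(z)\rhd Y(z)$ wherever $X$ and $Y$ differ. If $Y$ falsifies a
  clause $C$ whose type contains some $\phi\in P^*\setminus\Sigma$, then B2
  holds.}

  Suppose that $X$ makes the literal of $C$ at $z$ true and that $z$ is not a
  head. Then $X(z)>_\phi Y(z)$ by (N3) and Lemma~\ref{lem:abs}(b), contrary to
  $\sigma(X(z),Y(z))=\Sigma$. Hence $X$ is within $L_{C,K_1(C,x_0,v_0)}$. This
  list assignment is light by Lemma~\ref{lem:light}(a), since $\type(C)$ is not
  neutral. This proves the claim.

  \medskip
  If $\Sigma=\emptyset$, take a solution $X$ and $W\in R$ with $W(x_0)=v_0$.
  Then $Y=X{\downarrow}W$ maps $x_0$ to $v_0$, so it falsifies a clause. By (H)
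  and~\eqref{eq:down}, Claim 1 applies. From now on let $\Sigma\ne\emptyset$.

  For $X\in R$, a variable $x$, and $v\in L(x)$ with $X(x)\rhd v$, define
  \begin{align*}
    Z(X,x,v)&=\{\,z: X(z)\notin L^{x,v}(z)\,\},\\
    J(X,x,v)&=\{\,Y\in R: Y(x)=v\text{ and }Y\text{ agrees with }X
      \text{ outside }Z(X,x,v)\,\}.
  \end{align*}
  Note that $x\in Z(X,x,v)$. Call the triple $(X,x,v)$ \emph{blocked} if $X$ is
  a solution and $J(X,x,v)$ contains no solution. The triple $(X,x_0,v_0)$ is
  blocked for every solution $X$. Fix a blocked triple $(X,x,v)$ for which
  $|Z(X,x,v)|$ is smallest, and write $Z=Z(X,x,v)$, $J=J(X,x,v)$, and $u=X(x)$.

  \medskip\noindent\emph{Claim 2. If $z\in Z$ and $c\in L^{x,v}(z)$, then
  $X(z)\rhd c$.}

  Take $W\in R$ with $W(x)=v$ and $W(z)=c$. Then $X{\downarrow}W$ maps $x$ to
  $v$, so it does not map $z$ to $X(z)$. The claim follows
  from~\eqref{eq:down}.

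  \medskip\noindent\emph{Claim 3. For each $\phi\in\Sigma$ there is
  $Y_\phi\in J$ such that, for every $z\in Z$, the value $Y_\phi(z)$ lies in
  every $\phi$-absorbing sign that meets $L^{x,v}(z)$. In particular,
  $J\neq\emptyset$.}

  Let $W_1,\dots,W_t$ be all members of $R$ that map $x$ to $v$. Put
  $U_i=X{\downarrow}W_i$ and
  \[
    Y_\phi=(\cdots((U_1*_\phi U_2)*_\phi U_3)\cdots)*_\phi U_t\in R.
  \]
  All $U_i$ map $x$ to $v$, and so does $Y_\phi$. Let $z\notin Z$. Then
  $U_i(z)=X(z)$ for some $i$. By~\eqref{eq:down} and $\phi\in\Sigma$, the value
  $X(z)$ beats every other value among $U_1(z),\dots,U_t(z)$. So the running
  product takes the value $X(z)$ at step $i$, and keeps it by
  Lemma~\ref{lem:abs}(a). Hence $Y_\phi\in J$.

  Now let $z\in Z$, and let $S$ be a $\phi$-absorbing sign that meets
  $L^{x,v}(z)$. By Claim 2 we have $U_i(z)=W_i(z)$ for all $i$, so $U_i(z)\in S$
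  for some $i$. By Lemma~\ref{lem:abs}(a,b), the running product at $z$ lies in
  $S$ from step $i$ on. This proves the claim.

  \medskip\noindent\emph{Claim 4. If $Y\in J$ and $z\in Z$, then
  $Y(z)\notin L^{x,u}(z)$.}

  Suppose that $c=Y(z)$ lies in $L^{x,u}(z)$. By Claim 2 we have $X(z)\rhd c$,
  so $Z'=Z(X,z,c)$ is defined. The assignment $Y$ shows that $Z'\subseteq Z$.
  Moreover $x\notin Z'$, because $c\in L^{x,u}(z)$ is equivalent to
  $u\in L^{z,c}(x)$. Thus $|Z'|<|Z|$, so $(X,z,c)$ is not blocked, and
  $J(X,z,c)$ contains a solution $X'$.

  This solution has $X'(x)=u$, agrees with $X$ outside $Z$, and has
  $X'(z)=c\in L^{x,v}(z)$. Therefore $Z(X',x,v)\subseteq Z\setminus\{z\}$ and
  $J(X',x,v)\subseteq J$. So $(X',x,v)$ is blocked, contrary to the minimality
  of $|Z|$. This proves the claim.

  \medskip
  Let $\GGG$ be the set of clauses falsified by at least one member of $J$. They
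  are alive and their types are not neutral. Since the members of $J$ agree with
  $X$ outside $Z$, every literal of a clause in $\GGG$ that $X$ makes true has
  its variable in $Z$. By Claims 1 and 2 we may assume that
  \begin{equation}\label{eq:types}
    \type(C)\cap P^*\subseteq\Sigma\qquad\text{for all }C\in\GGG.
  \end{equation}
  The set $\GGG$ is nonempty, because $J$ is nonempty and contains no solution.
  We distinguish two cases.
  \begin{enumerate}
  \item The types of the clauses in $\GGG$ intersect pairwise. By (H)
    and~\eqref{eq:types} they have a common operation $\phi\in\Sigma$. The
    assignment $Y_\phi$ falsifies some $C\in\GGG$. Suppose that $X$ makes the
    literal of $C$ at $z$ true and that $z$ is not a head. Then $z\in Z$, the
    sign $S_C(z)$ is $\phi$-absorbing, and $Y_\phi(z)\notin S_C(z)$. By Claim 3,
    $S_C(z)$ does not meet $L^{x,v}(z)$. Hence $X$ is within
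    $L_{C,K_1(C,x,v)}$, which is light by Lemma~\ref{lem:light}(a).
  \item Two clauses $C,C'\in\GGG$ have disjoint types. By (H)
    and~\eqref{eq:types}, $\type(C')$ contains some $\phi\in\Sigma$, and
    $u>_\phi v$ because $u\rhd v$. So $L_{C,K_2(C,x,u,v)}$ is light by
    Lemma~\ref{lem:light}(b). Let $Y\in J$ falsify $C$, and suppose that $X$
    makes the literal of $C$ at $z$ true. Then $z\in Z$. The value $Y(z)$ lies
    in $L^{x,v}(z)$, outside $S_C(z)$, and by Claim 4 outside $L^{x,u}(z)$.
    Hence $z\in K_2(C,x,u,v)$, and $X$ is within $L_{C,K_2(C,x,u,v)}$.\qedhere
  \end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
  Rules 1--4 take polynomial time, and by Lemma~\ref{lem:complete} they solve
  \textsc{List Branch}. The theorem follows from Lemma~\ref{lem:tree}.
\end{proof}

\subsection{Backdoor Detection}

For detection, idempotence suffices. The variables on which clauses clash need
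not be put into a backdoor set into $\Sel(\CCC_P)$, so the bounded search tree
of~\cite{GMOSZ} now works for bad pairs too.

\begin{THE}\label{the:detect}
  Fix $D$, $r$, and a portfolio $P$ of idempotent operations on $D$. Given an
  instance $F$ that consists of clauses and of tables of arity at most $r$, and
  an integer $k$, one can find a strong $\Sel(\CCC_P)$-backdoor set of size at
  most $k$, or decide that there is none, in time $2^{O(k)}N^{O(1)}$.
\end{THE}
\begin{proof}
  An instance is outside $\Sel(\CCC_P)$ if and only if there are an assignment
  $\alpha$ and constraints $c_\phi$ for $\phi\in P$ such that $c_\phi$ is
  violated by $\alpha$ and not preserved by $\phi$. We can find such a witness
  in polynomial time. We try all choices of the $c_\phi$ and of a forbidden
  tuple for each chosen table. The existence of $\alpha$ can then be checked
  variable by variable.

  The search starts with $B'=\emptyset$. If $F[\tau]\in\Sel(\CCC_P)$ for all
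  $\tau:B'\to D$, we return $B'$. Otherwise we take a witness in some $F[\tau]$.
  If $c_\phi$ is a table, let $O_\phi$ be its scope. If it is a clause, let
  $O_\phi$ consist of the variables of a short subclause not preserved by
  $\phi$, as given by Lemma~\ref{lem:sub}. The set $O=\bigcup_\phi O_\phi$ has
  constant size and is disjoint from $B'$. If $|B'|<k$, we branch on
  $B'\cup\{z\}$ for all $z\in O$.

  For correctness, let $B\supseteq B'$ be disjoint from $O$, and extend $\tau$
  to $\tau^*:B\to D$ according to $\alpha$. In $F[\tau^*]$, the remainder of
  each $c_\phi$ is still violated by $\alpha$. It is still not preserved by
  $\phi$, since a table is unchanged and a clause keeps the chosen subclause. So
  $B$ is not a backdoor set. The tree has $2^{O(k)}$ nodes, and each takes time
  $d^kN^{O(1)}$.
\end{proof}

Combining Theorems~\ref{the:main} and~\ref{the:detect} gives the following.

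\begin{COR}\label{cor:csp}
  Fix $D$, $r$, and a portfolio $P$ of conservative Taylor operations. Every
  instance that consists of clauses and of tables of arity at most $r$ can be
  solved in time $2^{O(k)}N^{O(\log N)}$, where $k$ is the size of its smallest
  strong $\Sel(\CCC_P)$-backdoor set. In particular, this holds for SAT with
  backdoor sets into $\Sel(\HORN\cup\AHORN\cup\KROM)$.
\end{COR}

\section{Hardness without Conservativity}

A \emph{semilattice} operation is a binary operation $\sqcup$ that is
idempotent, commutative, and associative. It is cyclic, and hence Taylor. It is
the join of the order in which $a\le b$ means $a\sqcup b=b$, and it is
conservative exactly if this order is linear. For these operations
conservativity is the dividing line. Non-conservative examples exist on every
domain with at least three elements.

\begin{THE}\label{the:hard}
  Let $P=\{\sqcup,\psi\}$, where $\sqcup$ is a semilattice operation and $\psi$
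  is a conservative Taylor operation. If $\sqcup$ is conservative, then CSP on
  $\Sel(\CCC_P)$ is solvable in time $N^{O(\log N)}$. Otherwise it is
  NP-complete, even if all constraints are clauses.
\end{THE}
\begin{proof}
  The first statement is a case of Theorem~\ref{the:main}. For the second, take
  incomparable $a,b\in D$, and put $U=\{\,c: c\ge a\text{ or }c\ge b\,\}$ and
  $U_0=U\setminus\{a,b\}$. The set $U_0$ contains $a\sqcup b$. Since $a$ and $b$
  are minimal in $U$, the sets $U$, $U_0$, $U_0\cup\{a\}$, and $U_0\cup\{b\}$
  are upward closed. Every clause with upward closed signs is preserved by
  $\sqcup$.

  Let $G$ be a CNF formula with variables $V$. For each $x\in V$ we introduce
  the unary clauses $x\in D\setminus U_0$ and $x\in U$, omitting the latter if
  $U=D$. For each clause of $G$ we introduce a long clause on all of $V$. In it,
  the sign of $x$ is $U_0\cup\{a\}$ if $x$ occurs positively in the given
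  clause, $U_0\cup\{b\}$ if it occurs negatively, and $U_0$ otherwise. The unary
  clauses confine all variables to $\{a,b\}$. So the solutions correspond to the
  models of $G$, with $a$ read as true.

  If an assignment takes a value in $U_0$, it satisfies all long clauses. It
  then violates only unary clauses, and $\psi$ preserves these. If it takes no
  value in $U_0$, it violates only clauses with upward closed signs. Hence the
  instance is in $\Sel(\CCC_P)$.
\end{proof}

\section{Comparison to Other Backdoor Notions}\label{sec:compare}

Since $\HHH\subseteq\Sel(\HHH)$, every strong $\HHH$-backdoor set is a strong
$\Sel(\HHH)$-backdoor set. We show that the gap is unbounded, and that it
remains so for a larger base class and for more flexible kinds of backdoors.

A formula is \emph{q-Horn}~\cite{BCH90} if its literals can be given weights in
$\{0,\frac12,1\}$ so that complementary literals have total weight $1$ and each
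clause has total weight at most $1$. This class contains $\HORN$, $\AHORN$, and
$\KROM$. A \emph{backdoor DNF}~\cite{OSS21} is a family of partial assignments,
each moving the formula into the base class, such that every total assignment
extends one of them. \emph{Backdoor depth}~\cite{DOS22} is the least number of
rounds of branching on a variable that suffices to reach the base class, when
connected components are treated independently.

\begin{PRO}
  For each $t\ge3$ there is a formula in $\Sel(\HORN\cup\AHORN)$ with $t^2$
  variables and $2t$ clauses for which the following holds with respect to
  q-Horn. Every strong backdoor set has size at least $t-2$, every backdoor DNF
  has at least $2^{t-2}$ members, and the backdoor depth is at least $t-2$.
\end{PRO}
\begin{proof}
  Arrange the variables in a $t\times t$ array. Take a positive clause for each
  row and a negative clause for each column. Each row clashes with each column,
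  so the formula is in $\Sel(\HORN\cup\AHORN)$.

  An assignment of at most $t-3$ variables leaves at least three rows and three
  columns untouched. These six clauses contain both literals of nine variables.
  Their total weight is thus at least nine, and no formula containing them is
  q-Horn. This gives the first two bounds. The third follows because all
  untouched rows and columns lie in one connected component.
\end{proof}

These particular formulas are easy to satisfy. Theorem~\ref{the:sat} gives a
more general separation under ETH: if SAT is polynomial for each bounded value
of some parameter, then this parameter is unbounded on
$\Sel(\HORN\cup\AHORN)$.

\section{Summary}

We have separated the two tasks of a heterogeneous backdoor set. For fixed
portfolios of conservative Taylor operations, and for instances made of clauses
and tables of bounded arity, only simplification has to be paid for
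exponentially. The choice of the subsolver costs a factor of $N^{O(\log N)}$,
however many variables it involves (Theorem~\ref{the:main} and
Corollary~\ref{cor:csp}). The pair of Horn and anti-Horn formulas is then no
longer an obstacle to detection. Instead, under ETH it separates polynomial from
quasi-polynomial time among the unions of Horn, anti-Horn, and 2CNF
(Theorem~\ref{the:sat}).

Three questions remain open. The first is the correct exponent: our upper bound
is $O(\log N)$, while ETH excludes only $o(\sqrt{\log N/\log\log N})$. The
second is which conservative portfolios on larger domains admit polynomial
time. The third is which non-conservative portfolios admit quasi-polynomial
time; Theorem~\ref{the:hard} settles only the pairs that consist of a
semilattice operation and a conservative Taylor operation.

\begin{thebibliography}{99}\small

\bibitem{Bar11} L.~Barto. The dichotomy for conservative constraint
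satisfaction problems revisited. In \emph{LICS}, 2011.

\bibitem{BK12} L.~Barto and M.~Kozik. Absorbing subalgebras, cyclic terms, and
the constraint satisfaction problem. \emph{Logical Methods in Computer
Science}, 8(1), 2012.

\bibitem{BCH90} E.~Boros, Y.~Crama, and P.~L. Hammer. Polynomial-time inference
of all valid implications for Horn and related formulae. \emph{Annals of
Mathematics and Artificial Intelligence}, 1, 1990.

\bibitem{BM09} E.~Boros and K.~Makino. A fast and simple parallel algorithm for
the monotone duality problem. In \emph{ICALP}, 2009.

\bibitem{Bul11} A.~A. Bulatov. Complexity of conservative constraint
satisfaction problems. \emph{ACM Transactions on Computational Logic}, 12(4),
2011.

\bibitem{BJK05} A.~Bulatov, P.~Jeavons, and A.~Krokhin. Classifying the
complexity of constraints using finite algebras. \emph{SIAM Journal on
Computing}, 34(3), 2005.

\bibitem{CCH14} C.~Carbonnel, M.~C. Cooper, and E.~Hebrard. On backdoors to
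tractable constraint languages. In \emph{CP}, 2014. arXiv:1404.3675.

\bibitem{DOS22} J.~Dreier, S.~Ordyniak, and S.~Szeider. SAT backdoors: Depth
beats size. arXiv:2202.08326, 2022.

\bibitem{EIM99} T.~Eiter, T.~Ibaraki, and K.~Makino. Bidual Horn functions and
extensions. \emph{Discrete Applied Mathematics}, 96--97:55--88, 1999.

\bibitem{Elb20} K.~Elbassioni. On dualization over distributive lattices.
arXiv:2006.15337, 2020.

\bibitem{FK96} M.~L. Fredman and L.~Khachiyan. On the complexity of dualization
of monotone disjunctive normal forms. \emph{Journal of Algorithms}, 21(3), 1996.

\bibitem{GK04} N.~Galesi and O.~Kullmann. Polynomial time SAT decision,
hypergraph transversals and the hermitian rank. In \emph{SAT}, 2004.

\bibitem{GMOSZ} S.~Gaspers, N.~Misra, S.~Ordyniak, S.~Szeider, and
S.~\v{Z}ivn\'y. Backdoors into heterogeneous classes of SAT and CSP.
arXiv:1509.05725, 2015.

\bibitem{KKW26} Y.~Kobayashi, K.~Kurita, and K.~Wasa. An ETH-based
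quasipolynomial lower bound for Dualization. arXiv:2610.11473, 2026.

\bibitem{MMM12} P.~Markovi\'c, M.~Mar\'oti, and R.~McKenzie. Finitely related
clones and algebras with cube terms. \emph{Order}, 29, 2012.

\bibitem{Dual26} \emph{Monotone Boolean duality testing in
$N^{O(\sqrt{\log N/\log\log N})}$ time}. Preprint, arXiv:2612.11633, 2026.

\bibitem{NRS04} N.~Nishimura, P.~Ragde, and S.~Szeider. Detecting backdoor sets
with respect to Horn and binary clauses. In \emph{SAT}, 2004.

\bibitem{OSS21} S.~Ordyniak, A.~Schidler, and S.~Szeider. Backdoor DNFs. In
\emph{IJCAI}, 2021.

\bibitem{TIAS77} S.~Tsukiyama, M.~Ide, H.~Ariyoshi, and I.~Shirakawa. A new
algorithm for generating all the maximal independent sets. \emph{SIAM Journal on
Computing}, 6(3), 1977.

\bibitem{WGS03} R.~Williams, C.~Gomes, and B.~Selman. Backdoors to typical case
complexity. In \emph{IJCAI}, 2003.

\end{thebibliography}

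\end{document}
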